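# EXPONENTIAL PROBABILITY INEQUALITIES FOR STRONGLY MIXING RANDOM VECTORS, WITH SOME APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

The Hoeffding-type inequality of Roussas (1996) for strongly mixing real random variables is extended, up to the values of its constants, to random vectors with unequal bounds $\|X_i\|\le c_i$, and its remainder is sharpened. Set $v=\sum c_i^2$. In any separable Banach space, a concave bound $g$ on the expected maximal sums is shown to yield the deviation bound $14y\,g(2v/y)$ at level $e^{-y}$, $y\ge1$, plus an explicit remainder determined by the mixing coefficients. For centered summands and summable coefficients, the leading term has the Hoeffding order $\sqrt{vy}$ in every 2-smooth space which is uniformly curved of power type. This covers Hilbert spaces, and $L^q$ spaces and Schatten classes with $2\le q<\infty$. The constants depend neither on the dimension nor on the number of summands. Under geometric mixing, the remainder is at most of order $y\log(2y)\max c_i$. A counterexample shows that, for $g(t)=t^r$ with $0<r<1$, the order of the leading term cannot be improved in general Banach spaces, whatever positive mixing rate is prescribed. An application to minimum distance estimation is given.

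**1. Introduction and Summary.** Let $X_1,\dots,X_n$ be centered random vectors in a real separable Banach space $B$, with $\|X_i\|\le c_i\le M$, and write $S_k=X_1+\dots+X_k$ and $v=\sum_{i=1}^nc_i^2$. For independent real summands, Hoeffding (1963) proved that $P(|S_n|\ge x)\le2\exp(-x^2/2v)$, and Pinelis (1994) obtained a bound of the same form in 2-smooth spaces. Neither $n$ nor the dimension appears in these bounds. The question studied here is how much of this survives under strong mixing.

For real summands with mixing coefficients $\alpha(k)$ such that $\alpha^*=\sum_k\alpha(k)<\infty$, Theorem 4.1 in Roussas (1996) states that

$$P(|S_n|\ge n\varepsilon)\le K_1\left\{1+6e^{1/2}\alpha(\nu)^{1/\mu}\right\}^{\mu}\exp(-K_2n\varepsilon^2),\qquad 0<\varepsilon\le \frac{AM}{2\nu}.\tag{1.1}$$

Here $A=1+8\alpha^*$, $\nu$ is a block length, $\mu=\lfloor n/2\nu\rfloor\ge2$, and $K_2$ is a numerical multiple of $1/AM^2$.

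Later results for real summands include the Fuk–Nagaev inequality in Rio (2017, Chapter 6), and the bound of Merlevède, Peligrad and Rio (2011) for stretched exponential rates. For geometric rates, Merlevède, Peligrad and Rio (2009) proved that

$$P(|S_n|\ge x)\le 2\exp\left(-\frac{\kappa x^2}{nM^2+Mx\log n\log\log n}\right),\qquad n\ge4.\tag{1.2}$$

They also gave a version with a variance term and the factor $(\log n)^2$, which is the one used in the recent work of Dedecker et al. (2026).

Less is available for random vectors, since coupling under strong mixing fails in infinite dimensions (Dehling (1983)). In Hilbert space there are the covariance inequality of Dehling and Philipp (1982) and the maximal inequality of Merlevède (2008), which is the closest earlier result for vectors. Other exponential bounds assume absolute regularity (Mirzaei et al. (2025)), or uniform bounds on conditional expectations (Dedecker and Merlevède (2015), Blanchard and Zadorozhnyi (2019)). Strong mixing implies neither of these conditions.

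In Section 2, it is shown that a bound on first moments implies a maximal exponential inequality in every separable Banach space (Theorem 2.1). The single block length in (1.1) is replaced by one length for each dyadic scale.

In Section 3, this is turned into a Hoeffding-type inequality under the mixing assumption of (1.1), namely $\alpha^*<\infty$ (Theorem 3.1). The space is required to be 2-smooth and uniformly curved of power type. Corollary 3.1 recovers (1.1) in all such spaces, with a smaller constant in the exponent. Corollary 3.2 treats specific rates. For instance, under geometric mixing, in these spaces,

$$P\Big(\max_{k\le n}\|S_k\|\ge x\Big)\le e\exp\left(-\frac{\kappa x^2}{v+Mx\log(2+x/M)}\right).\tag{1.3}$$

Compared with (1.2), this holds for vectors, has $v$ in place of $nM^2$, and has one logarithm, which is at most $\log(n+2)$ in the relevant range $x\le nM$.

Section 4 contains lower bounds. In particular, it is shown that in general Banach spaces the norm of a strongly mixing sum need not concentrate about its mean, however fast the mixing. Section 5 is devoted to statistical applications.

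Throughout, a *dyadic* number is one of $1,2,4,\dots$, and in Sections 2, 3 and 5 the letter $d$ runs over dyadic numbers only. The letters $C$ and $\kappa$ denote positive constants which may change from line to line. No attempt is made to optimize them.

**2. Mixing Random Vectors.** Stationarity is not assumed in this section or the next.

**Definition 2.1.** *Let $\mathcal F_i^j$ be the $\sigma$-field generated by $X_i,\dots,X_j$, and let $\alpha(1)\ge\alpha(2)\ge\dots\ge0$. The sequence is $\alpha$-mixing with coefficients $\alpha(k)$ if*

$$|P(F\cap G)-P(F)P(G)|\le\alpha(k)\quad\text{for all } F\in\mathcal F_1^j,\ G\in\mathcal F_{j+k}^n,\ j,k\ge1 .$$

From now on, $X_1,\dots,X_n$ is such a sequence, with $\|X_i\|\le c_i$ and $0<c_i\le M$. For an interval of integers $I=(a,b]\subset(0,n]$, of cardinality $|I|$, set

$$S(I)=\sum_{i\in I}X_i,\qquad c(I)=\sum_{i\in I}c_i,\qquad v(I)=\sum_{i\in I}c_i^2,\qquad Z(I)=\max_{I'\subset I}\|S(I')\|,$$

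the maximum being over subintervals. All these vanish when $I$ is empty. We also write $S(a,b)$ and $Z(a,b)$, and set $Z_n=Z(0,n)$. Thus $Z_n\ge\max_{k\le n}\|S_k\|$. The function $Z$ increases with $I$, is subadditive over adjacent intervals, and satisfies $Z(I)\le c(I)$.

Given $u>0$, put $a_0=a$, and let $a_j$ be the smallest integer with $c((a_{j-1},a_j])\ge u$, for as long as such an $a_j\le b$ exists. The intervals $H_j=(a_{j-1},a_j]$, $j=1,\dots,m$, are called the *$u$-blocks* of $I$. On each of them, and on the leftover piece $(a_m,b]$, the sum of the $c_i$ is at most $u+\max_{i\in I}c_i$. By the Cauchy–Schwarz inequality,

$$u^2\le|H_j|\,v(H_j).\tag{2.1}$$

Three lemmas are needed. The first adapts to mixing sequences the squaring argument of Kahane (1968) and Hoffmann-Jørgensen (1974).

**Lemma 2.1.** *Let $x\ge0$, $u'\ge u+\max_{i\in I}c_i$, and $G_j=\{Z(a,a_{j-1})\le x<Z(a,a_j)\}$. Then*

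$$P(Z(I)>2x+2u')\le\sum_{j=2}^m\Big[P(G_{j-1})P(Z(a_j,b)>x)+\alpha(|H_j|)\Big],\tag{2.2}$$

*and consequently*

$$P(Z(I)>2x+2u')\le P(Z(I)>x)^2+\sum_{j=1}^m\alpha(|H_j|).\tag{2.3}$$

**Proof.** Suppose that $Z(I)>2x+2u'$. Then $m\ge2$, and $Z(a,a_{m-1})>x$ because $Z(a_{m-1},b)\le2u'$. Hence $G_{j-1}$ occurs for some $2\le j\le m$. On this event $Z(a,a_j)\le x+2u'$, so that $Z(a_j,b)>x$. The events $G_{j-1}$ and $\{Z(a_j,b)>x\}$ are separated by the block $H_j$, and (2.2) follows. The $G_j$ are disjoint subsets of $\{Z(I)>x\}$, and $Z(a_j,b)\le Z(I)$, which gives (2.3). ∎

For a positive integer $\nu$, define

$$h(\nu)=\begin{cases}\dfrac{n\,\alpha(\nu)}{\nu},&\text{if } c_1=\dots=c_n=M,\\[2ex]\dfrac{v}{M^2\nu^2}\max\limits_{\nu\le k\le n}k\alpha(k),&\text{otherwise,}\end{cases}$$

an empty maximum being zero. Every $M\nu$-block $H$ has $|H|\ge\nu$, with equality in the first case. In both cases, therefore, (2.1) gives

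$$\alpha(|H|)\le h(\nu)\,v(H)/v.\tag{2.4}$$

Iterating (2.3) on a fixed interval produces a bound which is linear in $y$ at level $e^{-y}$, and this is too weak. The remedy is to give the interval a random length.

**Lemma 2.2.** *Let $I(a,t)$ be the longest interval $(a,b]\subset(0,n]$ with $v((a,b])\le t$. Let $N$ be exponentially distributed with mean $\tau$, independently of the sequence, and set*

$$\varphi(x)=\max_{0\le a\le n}P\big(Z(I(a,N))>x\big).$$

*Then, for all $x\ge0$ and all positive integers $\nu$,*

$$\varphi(2x+4M\nu)\le\varphi(x)^2+\tau h(\nu)/v.\tag{2.5}$$

**Proof.** Fix $a$, let $H_j=(a_{j-1},a_j]$ be the $M\nu$-blocks of $(a,n]$, and put $t_j=v((a,a_j])$. The $M\nu$-blocks of $I(a,N)$ are those $H_j$ with $t_j\le N$. When $t_j\le N$, the part of $I(a,N)$ to the right of $a_j$ is $I(a_j,N-t_j)$. Moreover, given $N\ge t_j$, the variable $N-t_j$ has the law of $N$. Apply (2.2) conditionally on $N$, with $u'=2M\nu$, and integrate:

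$$P\big(Z(I(a,N))>2x+4M\nu\big)\le\sum_{j\ge2}P(N\ge t_j)\big[P(G_{j-1})\varphi(x)+\alpha(|H_j|)\big].$$

The events $G_{j-1}\cap\{N\ge t_j\}$ are disjoint, and each of them implies $Z(I(a,N))>x$. So the first terms add up to at most $\varphi(x)^2$. By (2.4), the second terms add up to at most

$$\frac{h(\nu)}v\sum_j(t_j-t_{j-1})e^{-t_j/\tau}\le\frac{\tau h(\nu)}v.\qquad∎$$

The third lemma compares $Z(I)$ with $\sigma(I)=\max_{I'\subset I}\mathcal E\|S(I')\|$. Its first step is an Ottaviani-type argument, as in Bücher (2015). The norm in $L^s(P)$ is denoted by $\|\cdot\|_s$.

**Lemma 2.3.** *Suppose that $\alpha^*<\infty$, and let $A=1+8\alpha^*$. Then, with a numerical constant $C$,*

$$\mathcal EZ(I)\le C\big[\sigma(I)+\sqrt{Av(I)}\big].\tag{2.6}$$

*For every $s>2$, with $C_s$ depending only on $s$,*

$$\|Z(I)\|_s^2\le C_s\Big[\sigma(I)^2+Av(I)+v(I)\sum_{d\le|I|}d\,\alpha(d)^{2/s}\Big].\tag{2.7}$$

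**Proof.** Write $w=v(I)$ and $\sigma=\sigma(I)$. Let $\rho(u)=\sum_j\alpha(|H_j|)$, the sum being over the $u$-blocks of $I$. By (2.1) and $k\alpha(k)\le\alpha^*$,

$$\rho(u)\le\alpha^*w/u^2.\tag{2.8}$$

Again by (2.1), at most $2dw/u^2$ blocks have $d\le|H_j|<2d$, and there are none if $u^2>2dw$. Hence

$$\rho(u)\le\sum_{d\le|I|}\alpha(d)\frac{2dw}{u^2}\mathbf 1\{u^2\le2dw\}.\tag{2.9}$$

Let $u\ge\sqrt w$, so that $c_i\le u$ on $I$, and put $a_{m+1}=b$. For $1\le j\le m$, let $F_j$ be the event that $j$ is the first index with $\|S(a,a_j)\|>4u$. Since $\|S(a_j,a_{j+1})\|\le2u$, on $F_j$ either $\|S(I)\|>u$ or $\|S(a_{j+1},b)\|>u$. The latter is impossible for $j=m$. By the Markov inequality and mixing,

$$P\Big(\bigcup_jF_j\Big)\le\frac\sigma u+\sum_{j<m}\Big[P(F_j)\frac\sigma u+\alpha(|H_{j+1}|)\Big]\le\frac{2\sigma}u+\rho(u).$$

Outside this union, $\|S(a,i)\|\le6u$ for all $i\in I$, and so $Z(I)\le12u$. Now fix $s\ge1$ and take $u=6^{s+1}(\sigma+\sqrt{Aw})$. With $x_0=12u$, (2.8) yields $P(Z(I)>x_0)\le6^{-s}/2$.

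For every $u\ge x_0$, (2.3) with $x=u$ and $u'=2u$ then gives

$$P(Z(I)>6u)\le\tfrac126^{-s}P(Z(I)>u)+\rho(u).$$

Multiply by $su^{s-1}$ and integrate, bounding the left-hand side by 1 for $u<x_0$. Since $Z(I)$ is bounded, this yields

$$\tfrac126^{-s}\,\mathcal EZ(I)^s\le x_0^s+\int_{x_0}^\infty su^{s-1}\rho(u)\,du .$$

For $s=1$, (2.8) bounds the integral by $\alpha^*w/x_0\le\sqrt{Aw}$, which proves (2.6). For $s>2$, (2.9) bounds it by $\frac s{s-2}\sum_{d\le|I|}\alpha(d)(2dw)^{s/2}$. Raising to the power $2/s$, which is a subadditive function, proves (2.7). ∎

**Theorem 2.1.** *Let $X_1,\dots,X_n$ be an $\alpha$-mixing sequence in a separable Banach space, with $\|X_i\|\le c_i\le M$. Let $g\ge0$ be a concave nondecreasing function on $[0,\infty)$ such that $\mathcal EZ(I)\le g(v(I))$ for every interval $I$. For $y\ge1$ and any positive integers $\nu_d$, $d\le y$, set*

$$x=14\,y\,g(2v/y)+12M\sum_{d\le y}d\,\nu_d .$$

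*Then*

$$P(Z_n>x)\le e\max\left\{e^{-y},\ \max_{d\le y}\Big(\frac{8h(\nu_d)}d\Big)^d\right\}.\tag{2.10}$$

*Furthermore, $P(Z_n>x)\le e^{-y}$, provided*

$$8h(\nu_d)\le d\,e^{-y/d}\quad\text{for all } d\le y.\tag{2.11}$$

**Remark 2.1.** When $\alpha^*<\infty$, it is enough to assume $\mathcal E\|S(I)\|\le g(v(I))$. By (2.6), the leading term of $x$ is then replaced by $C[y\,g(2v/y)+\sqrt{Avy}]$.

**Remark 2.2.** The idea of leaving gaps at all dyadic scales is taken from the Cantor set construction of Merlevède, Peligrad and Rio (2009); see also Bryc and Dembo (1996). Here the gaps are placed at first passage times, so that no factorization of a Laplace transform of $S_n$ is required.

**Proof of Theorem 2.1.** Assume (2.11) first. Choose $J\ge1$ with $2^{J-1}\le y<2^J$, and set $y_j=2^{j-J}y$, so that $1/2\le y_0<1$. Use Lemma 2.2 with $\tau=2v/y$. By the Jensen inequality, $\mathcal EZ(I(a,N))\le\mathcal Eg(N)\le g(\tau)$. The Markov inequality then gives

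$$\varphi(x_0)\le\tfrac12e^{-y_0},\qquad\text{where } x_0=2e^{y_0}g(\tau).$$

For $j=1,\dots,J$, put $d=2^{J-j}=y/y_j$ and $x_j=2x_{j-1}+4M\nu_d$. If $\varphi(x_{j-1})\le\frac12e^{-y_{j-1}}$, then (2.5), (2.11) and $d\le y$ imply

$$\varphi(x_j)\le\frac14e^{-y_j}+\frac2y\cdot\frac d8e^{-y_j}\le\frac12e^{-y_j}.$$

By induction, $\varphi(x_J)\le\frac12e^{-y}$.

The event $\{N\ge v\}$ has probability $e^{-y/2}$, and on it $I(0,N)=(0,n]$. Therefore $P(Z_n>x_J)\le\frac12e^{-y/2}$. One more step, by (2.3), (2.4) and (2.11), gives

$$P(Z_n>2x_J+4M\nu_1)\le\tfrac14e^{-y}+h(\nu_1)\le e^{-y}.$$

Finally, $x_J=2^Jx_0+4M\sum_{d\le y}d\nu_d$, and

$$2^{J+1}x_0=\frac{4e^{y_0}}{y_0}\,y\,g(\tau)\le8e^{1/2}\,y\,g(\tau)\le14\,y\,g(\tau).$$

Thus $2x_J+4M\nu_1\le x$, and the second assertion is proved.

For (2.10), write the maximum there as $e^{-y'}$, so that $y'\le y$. If $y'<1$, there is nothing to prove. Otherwise (2.11) holds with $y'$ in place of $y$. The corresponding threshold is at most $x$, because concavity makes $y\,g(2v/y)$ nondecreasing in $y$. ∎

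**3. The Hoeffding Inequality in Smooth Spaces.** It remains to find spaces in which $g$ may be taken proportional to $\sqrt t$.

**Definition 3.1.** *The space $B$ is 2-smooth if, for some $D$,*

$$\|x+z\|^2+\|x-z\|^2\le2\|x\|^2+D\|z\|^2,\qquad x,z\in B.\tag{3.1}$$

*Following Pisier (2010), it is uniformly curved of power type if there are $L\ge1$ and $0<\theta\le1$ with the following property. Whenever a linear operator $T$ between functions on two finite probability spaces is a contraction in both $L^1$ and $L^\infty$,*

$$\|T\|_{L^2(B)\to L^2(B)}\le L\,\|T\|_{L^2\to L^2}^{\theta}.\tag{3.2}$$

**Remark 3.1.** Hilbert spaces have both properties, with $D=2$ and $L=\theta=1$. For $2\le q<\infty$, the spaces $L^q$ and the Schatten classes of index $q$ satisfy (3.1) with $D=2(q-1)$ (Ball, Carlen and Lieb (1994)). They satisfy (3.2) with $L=1$ and $\theta=2/q$. Indeed, such a $T$ is a contraction on $L^2(B)$ for every $B$, and one interpolates between the indices $2$ and $\infty$. Both properties pass to closed subspaces, so Sobolev spaces with these exponents are covered as well.

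In the next two lemmas, the constants depend only on $D$, $L$ and $\theta$, and

$$\eta=\theta/2,\qquad s=2/(1-\eta)>2 .$$

The first lemma is a vector form of the covariance inequality of Davydov (1968). The use of Grothendieck's theorem for such a purpose goes back to Dehling and Philipp (1982), in Hilbert space. We need that theorem in the following form (Pisier (2012), Theorem 2.1). If a real bilinear form $\Lambda$ on functions on two finite sets satisfies $|\Lambda(f,f')|\le\|f\|_\infty\|f'\|_\infty$, then there are probability measures $\pi,\pi'$ on these sets such that $|\Lambda(f,f')|\le2\|f\|_{L^2(\pi)}\|f'\|_{L^2(\pi')}$ for all $f,f'$.

**Lemma 3.1.** *Let $B$ satisfy (3.2). Let $\mathcal F,\mathcal G$ be $\sigma$-fields with $|P(F\cap G)-P(F)P(G)|\le\alpha$ for all $F\in\mathcal F$, $G\in\mathcal G$. If $\zeta\in L^s(\mathcal F;B^*)$, $\xi\in L^s(\mathcal G;B)$ and $\mathcal E\xi=0$, then*

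$$|\mathcal E\langle\zeta,\xi\rangle|\le C\alpha^\eta\|\zeta\|_s\|\xi\|_s .$$

**Proof.** By approximation with simple functions, we may assume that both $\sigma$-fields are finite, with atoms of positive probability, and that $\alpha>0$. For $\mathcal G$-measurable $f$, set $Tf=\mathcal E(f\mid\mathcal F)-\mathcal Ef$. For $\mathcal F$-measurable $f'$, the covariance inequality for bounded real variables gives $|\mathcal E(f'\,Tf)|\le4\alpha\|f\|_\infty\|f'\|_\infty$.

Apply Grothendieck's theorem, and add 1 to the densities of $\pi$ and $\pi'$. This produces a $\mathcal G$-measurable $U\ge1$ and an $\mathcal F$-measurable $U'\ge1$, with $\mathcal EU=\mathcal EU'=2$, such that

$$|\mathcal E(f'\,Tf)|\le8\alpha\,(\mathcal EUf^2)^{1/2}(\mathcal EU'f'^2)^{1/2}.$$

For $j,l,m\ge0$, let $G_j=\{2^j\le U<2^{j+1}\}$, $F_l=\{2^l\le U'<2^{l+1}\}$ and $\varepsilon_m=8\alpha2^{m/2}$. The operator $f\mapsto\frac12\mathbf 1_{F_l}T(\mathbf 1_{G_j}f)$ is a contraction in $L^1$ and $L^\infty$, and its $L^2$ norm is at most $\min(1,\varepsilon_{j+l})$. Set

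$$p_j=2^{j\eta/2}\|\xi\mathbf 1_{G_j}\|_2,\qquad q_l=2^{l\eta/2}\|\zeta\mathbf 1_{F_l}\|_2 .$$

Since $\mathcal E\langle\zeta,\xi\rangle=\mathcal E\langle\zeta,T\xi\rangle$ and $\theta=2\eta$, (3.2) yields

$$\begin{aligned}|\mathcal E\langle\zeta,\xi\rangle|&\le2L\sum_{j,l}\min(1,\varepsilon_{j+l})^{2\eta}\,\|\xi\mathbf 1_{G_j}\|_2\|\zeta\mathbf 1_{F_l}\|_2\\&=2L(8\alpha)^\eta\sum_m\min(\varepsilon_m,\varepsilon_m^{-1})^\eta\sum_{j+l=m}p_jq_l .\end{aligned}$$

By the Hölder inequality, $\sum_jp_j^2\le\mathcal EU^\eta\|\xi\|^2\le2^\eta\|\xi\|_s^2$, and likewise for the $q_l$. So each inner sum is at most $2^\eta\|\xi\|_s\|\zeta\|_s$. Also $\sum_m\min(\varepsilon_m,\varepsilon_m^{-1})^\eta\le2/(1-2^{-\eta/2})$, and the result follows. ∎

Applying this lemma to individual summands would require $\sum\alpha(k)^\eta<\infty$. To get by with $\alpha^*<\infty$, it is applied to sums over dyadic intervals. The expansion of the squared norm used below is in the spirit of Dedecker and Merlevède (2015).

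**Lemma 3.2.** *Let $B$ satisfy (3.1) and (3.2), let the $X_i$ be centered, and let $\alpha^*<\infty$. Then $\mathcal E\|S(I)\|^2\le CAv(I)$ for every interval $I$.*

**Proof.** Let $\psi(x)=\|x\|^2$, and let $\psi'(x)$ be a subgradient at $x$. Convexity and (3.1) give

$$0\le\psi(x+z)-\psi(x)-\langle\psi'(x),z\rangle\le D\|z\|^2,\tag{3.3}$$

so that $\psi'$ is the derivative of $\psi$, and $\psi'(0)=0$. If $\|z'\|=\|z\|$, then (3.3) implies

$$\langle\psi'(x+z)-\psi'(x),z'\rangle\le\psi(x+z+z')-\psi(x)-\langle\psi'(x),z+z'\rangle\le4D\|z\|^2 .$$

Hence $\psi'$ is Lipschitz with constant $4D$.

Let $V$ be the largest value of $\mathcal E\|S(I)\|^2/v(I)$ over nonempty intervals. After discarding the other summands and relabeling, it is attained at $I=(0,m]$. Put $w=v(I)$. By (3.3),

$$Vw\le Dw+\sum_{i=0}^{m-1}\mathcal E\langle\psi'(S_i),X_{i+1}\rangle.\tag{3.4}$$

For dyadic $k$, set $i_k=k\max(\lfloor i/k\rfloor-1,0)$. Then $0\le i-i_k<2k$, and $i_k=0$ for large $k$. For a dyadic $k_0$ to be chosen, and with $k$ running over dyadic numbers,

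$$\psi'(S_i)=\big[\psi'(S_i)-\psi'(S_{i_{k_0}})\big]+\sum_{k\ge k_0}\big[\psi'(S_{i_k})-\psi'(S_{i_{2k}})\big].$$

The first bracket contributes to (3.4) at most $4D\sum c_lc_{l'}$, the sum being over $l,l'\in I$ with $0<l'-l<2k_0$. This is at most $8Dk_0w$.

Next, fix $k\ge k_0$, and let $I_j=(jk,(j+1)k]\cap I$. For all $i$ with $i+1\in I_j$, the $k$th bracket is one and the same $\mathcal F_1^{(j-1)k}$-measurable vector $\zeta_j$. It vanishes for $j\le1$. For $j\ge2$, the interval $(i_{2k},i_k]$ is $I_{j-2}$ if $j$ is even, and $I_{j-3}\cup I_{j-2}$ if $j$ is odd. Hence

$$\|\zeta_j\|\le4D\big(\|S(I_{j-3})\|+\|S(I_{j-2})\|\big).$$

Apply Lemma 3.1, the Cauchy–Schwarz inequality, and then (2.7) with $\sigma(I_j)^2\le Vv(I_j)$. The contribution of the $k$th bracket to (3.4) is

$$\begin{aligned}\sum_j\mathcal E\langle\zeta_j,S(I_j)\rangle&\le C\alpha(k)^\eta\sum_j\|S(I_j)\|_s^2\\&\le Cw\,\alpha(k)^\eta\Big[V+A+\sum_{d\le k}d\,\alpha(d)^{1-\eta}\Big].\end{aligned}\tag{3.5}$$

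It remains to sum (3.5) over dyadic $k\ge k_0$. Since $\alpha(k)\le A/k$, we have $\sum_{k\ge k_0}\alpha(k)^\eta\le C(A/k_0)^\eta$. Furthermore,

$$\alpha(k)^\eta\,d\,\alpha(d)^{1-\eta}=(d/k)^\eta\,[k\alpha(k)]^\eta[d\alpha(d)]^{1-\eta}\le(d/k)^\eta\,[k\alpha(k)+d\alpha(d)].$$

As $\sum_dd\alpha(d)\le2\alpha^*$, the sum of these terms over all dyadic pairs $d\le k$ is at most $C\alpha^*$. Altogether, for some $C_1\ge1$,

$$V\le C_1\big[k_0+A+(A/k_0)^\eta(V+A)\big].$$

Let $k_0$ be the smallest dyadic number not less than $(2C_1)^{1/\eta}A$. The coefficient of $V$ on the right is then at most $1/2$, and $V\le CA$ follows. ∎

**Theorem 3.1.** *Let $B$ be 2-smooth and uniformly curved of power type. Let $X_1,\dots,X_n$ be centered and $\alpha$-mixing, with $\|X_i\|\le c_i\le M$ and $\alpha^*<\infty$. Set $v=\sum c_i^2$ and $A=1+8\alpha^*$. There is a constant $K$, depending only on $D$, $L$ and $\theta$, such that for all $y\ge1$ and all positive integers $\nu_d$, $d\le y$,*

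$$P\Big(Z_n>K\sqrt{Avy}+12M\sum_{d\le y}d\,\nu_d\Big)\le e\max\left\{e^{-y},\ \max_{d\le y}\Big(\frac{8h(\nu_d)}d\Big)^d\right\}.\tag{3.6}$$

*Under (2.11), the right-hand side may be replaced by $e^{-y}$.*

**Proof.** Lemma 3.2 and (2.6) give $\mathcal EZ(I)\le C\sqrt{Av(I)}$. Apply Theorem 2.1 with $g(t)=C\sqrt{At}$. ∎

**Remark 3.2.** It suffices that (3.1) and (3.2) hold for an equivalent norm; only $K$ is affected. This is the case for Banach lattices of type 2 (Lindenstrauss and Tzafriri (1979), Section 1.f, and Pisier (1979)). Conversely, applying (3.6) to independent summands $\pm x_i$, with $\nu_d=1$, and integrating the tail shows that type 2 is necessary. So a separable Banach lattice satisfies the conclusion of Theorem 3.1, for some $K$, if and only if it has type 2. Whether (3.2) can be dropped for general 2-smooth spaces is not decided here.

Taking all the $\nu_d$ equal leads back to (1.1).

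**Corollary 3.1.** *In Theorem 3.1, let $c_i=M$ for all $i$. There is a $\kappa>0$, depending only on $K$, such that for every positive integer $\nu$ and $0<\varepsilon\le AM/\nu$,*

$$P(Z_n\ge n\varepsilon)\le e\exp\Big(-\frac{\kappa n\varepsilon^2}{AM^2}\Big)+8e\,\frac{n\alpha(\nu)}\nu.\tag{3.7}$$

*In particular, (1.1) holds for $Z_n$, with $K_1=25$ and $K_2=\kappa/AM^2$.*

**Proof.** Choose $\kappa$ with $K\sqrt\kappa+24\kappa<1$, and put $y=\kappa n\varepsilon^2/AM^2$. We may assume that $y\ge1$ and $8h(\nu)\le1$. With $\nu_d=\nu$, the threshold in (3.6) is at most $(K\sqrt\kappa+24\kappa)n\varepsilon$, and the inner maximum is attained at $d=1$. This is (3.7).

For the last assertion, we may assume $\varepsilon\le M$. Then $y\le\kappa n/\nu\le2\kappa(\mu+1)\le\mu$. The factor $\Gamma=\{1+6e^{1/2}\alpha(\nu)^{1/\mu}\}^\mu$ is at least 1, and at least $(3e)^\mu\alpha(\nu)$. Hence, for $\mu\ge2$,

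$$n\alpha(\nu)/\nu\le2(\mu+1)3^{-\mu}e^{-\mu}\,\Gamma\le\Gamma e^{-y}.$$

The right-hand side of (3.7) is therefore at most $9e\,\Gamma e^{-y}\le25\,\Gamma e^{-y}$. ∎

A single block length is wasteful. Under geometric mixing and for fixed $\varepsilon$, the best choice of $\nu$ in (3.7) gives only $\exp(-\kappa\sqrt n)$. Letting $\nu_d$ vary gives $\exp(-\kappa n/\log n)$, as the next result shows.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, in each of the cases below and for all $y\ge1$,*

$$P\Big(Z_n>C\sqrt{vy}+C\min(R_1,R_2)\Big)\le e^{-y},$$

*where $C$ depends only on $K$ and on the sequence $\alpha(\cdot)$.*

| | Mixing rate | $R_1$ | $R_2$ |
|---|---|---|---|
| (a) | $\alpha(k)=O(k^{-p})$, $p>1$ | $(vM^{p-1}e^y)^{1/(p+1)}$ | $\sqrt v\,e^{y/(2p)}$ |
| (b) | $\alpha(k)=O(e^{-\lambda k^\gamma})$, $\lambda>0$, $0<\gamma<1$ | $My^{1/\gamma}$ | $\sqrt{vy^{1/\gamma}}$ |
| (c) | $\alpha(k)=O(e^{-\lambda k})$, $\lambda>0$ | $My\log(2y)$ | $\sqrt{vy\log(2y)}$ |
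| (d) | $\alpha(1)<1$, $\sum_k1/\log(1/\alpha(k))<\infty$ | $My$ | $\sqrt{vy}$ |

**Proof.** Consider $R_1$ first. By monotonicity in $M$ and scaling, assume $M=\max c_i=1$, so that $v\ge1$. Let $\nu_d$ be the smallest positive integer satisfying (2.11). It suffices to show that $\sum_{d\le y}d\nu_d\le C(R_1+\sqrt{vy})$.

In case (a), $h(\nu)\le Cv\nu^{-p-1}$, so $\nu_d\le C(ve^{y/d})^{1/(p+1)}$. Separating the term $d=1$,

$$\sum_{d\le y}d\nu_d\le Cv^{1/(p+1)}\big[e^{y/(p+1)}+2ye^{y/(2p+2)}\big]\le CR_1 .$$

In cases (b) and (c), the latter with $\gamma=1$, we have $h(\nu)\le Cv\exp(-\lambda\nu^\gamma/2)$. Hence

$$\nu_d\le C\big[y/d+\log^+(v/d)\big]^{1/\gamma}\le C(y/d)^{1/\gamma}+C\sqrt{v/d}.$$

Now $\sum_{d\le y}d\sqrt{v/d}\le C\sqrt{vy}$, while $\sum_{d\le y}d(y/d)^{1/\gamma}\le CR_1$.

In case (d), put $\ell(k)=\log(1/\alpha(k))$. Since $1/\ell(k)$ is nonincreasing and summable, $\ell(k)\ge k/C$, and so $h(\nu)\le Cve^{-\ell(\nu)/2}$. Thus (2.11) holds as soon as $\ell(\nu)\ge4y/d$ and $\ell(\nu)\ge4\log(8Cv/d)$. It follows that

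$$\nu_d\le1+\#\{k:\ell(k)<4y/d\}+C\sqrt{v/d}.$$

Exchanging the order of summation gives $\sum_dd\,\#\{k:\ell(k)<4y/d\}\le8y\sum_k1/\ell(k)$, as required.

To obtain $R_2$, set $M'=v/R_2$ and delete the summands with $c_i>M'$. They contribute at most $v/M'=R_2$ to $Z_n$. The remaining subsequence is $\alpha$-mixing with the same coefficients, and is bounded by $M'$. In each case, $R_1$ with $M'$ in place of $M$ equals $R_2$. ∎

**Remark 3.3.** Inequality (1.3) follows from case (c) on taking

$$y=\kappa\min\left\{\frac{x^2}v,\ \frac{x}{M\log(2+x/M)}\right\}$$

with $\kappa$ small; it is trivial if $y<1$. Case (d) gives $P(Z_n\ge x)\le e\exp(-\kappa x^2/\sum c_i^2)$ for all $x>0$. This is the form of Hoeffding's original inequality, with no remainder and no restriction on $x$.

**4. Lower Bounds and a Counterexample.** In this section $c_i=M=1$, so that $v=n$ and $h(\nu)=n\alpha(\nu)/\nu$. The first result shows that each term of the inner maximum in (2.10) and (3.6) is attained, up to constants, by real variables.

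**Proposition 4.1.** *For every nonincreasing $\alpha(\cdot)\ge0$ and all positive integers $d,\nu$ with $d\nu\le n$, there is a centered real sequence, bounded by 1 and $\alpha$-mixing with these coefficients, such that*

$$P(S_n\ge d\nu)\ge\Big(\frac1{4e}\min\Big\{1,\frac{h(\nu)}d\Big\}\Big)^d .$$

**Proof.** Let $m=\lfloor n/d\nu\rfloor$ and $\rho=\min\{\alpha(\nu),1/m\}$. Take $dm$ independent variables $\xi_j$, equal to $1$ and $-1$ with probability $\rho/2$ each, and to 0 otherwise. Repeat each of them $\nu$ times, and complete the sequence with zeros.

At lags of at least $\nu$, past and future are independent. At smaller lags they share at most one $\xi_j$. The covariance of two events is then $\mathrm{Cov}(f(\xi_j),f'(\xi_j))$ with $0\le f,f'\le1$. Both variances are at most $\rho\le\alpha(\nu)$, so the mixing condition holds.

Divide the $\xi_j$ into $d$ groups of size $m$. In a given group, the probability that one of them is 1 and the rest are 0 is

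$$\tfrac12m\rho(1-\rho)^{m-1}\ge \frac{m\rho}{2e}\ge\frac1{4e}\min\{1,h(\nu)/d\}.$$

The groups are independent, and the result follows. ∎

**Remark 4.1.** The choice $d=1$ shows that $R_1$ has the right order in cases (a) and (b) of Corollary 3.2, as long as it is below the trivial bound $n$. The choice $d=1$, $\nu=n$ does the same for $R_2$. The proposition treats one scale at a time, and so it does not show that the logarithm in case (c) is needed.

We turn to the leading term of Theorem 2.1. For independent summands in any Banach space, the bounded differences inequality (McDiarmid (1989)) gives

$$P\big(\|S_n\|>\mathcal E\|S_n\|+\sqrt{2ny}\big)\le e^{-y}.$$

One might therefore hope to replace $y\,g(2n/y)$ by a multiple of $g(n)+\sqrt{ny}$ when the mixing is fast enough. This is not possible.

**Proposition 4.2.** *For $0<r<1$ there is a $\kappa_r>0$ with the following property. For every strictly positive nonincreasing $\alpha(\cdot)$, every $n$ and every $1\le y\le n$, there is a centered stationary sequence in the unit ball of a finite-dimensional space $\ell^\infty$, which is $\alpha$-mixing with these coefficients and satisfies*

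$$\mathcal EZ(I)\le|I|^r\ \text{ for all } I,\qquad P\big(\|S_n\|\ge\kappa_r\,y\,(n/y)^r\big)\ge e^{-y}.$$

**Proof.** Take a regular graph whose random walk operator has $L^2$ norm at most $\alpha(n)$ on functions of mean zero. For a suitable fixed degree, such graphs exist with arbitrarily many vertices; the nonbipartite graphs of Lubotzky, Phillips and Sarnak (1988) will do. Let $\delta$ be the largest proportion of vertices in a ball of radius $2n$, and take the graph so large that $2n^3\delta\le1$.

Put $m=2n/y\ge2$. Let $Y_1$ be a uniform vertex. At each step, with probability $1-1/m$, move to a uniform neighbor; otherwise *restart* at an independent uniform vertex. The resulting Markov chain $Y_1,\dots,Y_n$ is stationary, and its transition operator has norm at most $\alpha(n)$ on functions of mean zero. By the Markov property, all its mixing coefficients are at most $\alpha(n)$.

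Define $X_i$, with one coordinate for each vertex $z$, by

$$X_i(z)=b\,\big[\mathbf 1\{\mathrm{dist}(z,Y_i)\le n\}-P(\mathrm{dist}(z,Y_i)\le n)\big],$$

where $0<b\le1$ is chosen below.

The restarts cut $(0,n]$ into runs. Given the restart times, positions belonging to different runs are independent and uniform. So, outside an event of probability at most $n^2\delta$, no ball of radius $n$ is visited by two runs. Let $W(I)$ be the length of the longest piece of a run inside a nonempty interval $I$. Then

$$\mathcal EZ(I)\le b\,[\mathcal EW(I)+n\delta+n^3\delta]\le2b\,\mathcal EW(I).$$

The expected number of pieces in $I$ is at most $1+|I|/m$. Given that a piece starts at a certain index, its length is dominated by a geometric variable of mean $m$. Summing the $(1/r)$th powers of the lengths gives $\mathcal EW(I)^{1/r}\le C(1+|I|/m)m^{1/r}$, with $C$ depending only on $r$. Use this for $|I|\ge m$, and $W(I)\le|I|$ otherwise, to get

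$$\mathcal EW(I)\le C_rm^{1-r}|I|^r$$

for some $C_r\ge1$. The choice $b=m^{r-1}/(2C_r)$ ensures that $\mathcal EZ(I)\le|I|^r$.

With probability $(1-1/m)^{n-1}\ge e^{-2n/m}=e^{-y}$, there is no restart. The coordinate $z=Y_1$ then shows that

$$\|S_n\|\ge bn(1-\delta)\ge bn/2=\kappa_r\,y\,(n/y)^r,\qquad \kappa_r=2^{r-3}/C_r.\qquad∎$$

**Counterexample** (to concentration about the mean). Take $1/2<r<1$ and any constant $C$. Fix $y$ with $\kappa_ry^{1-r}\ge2C$. For every $n\ge y$, the sequence of Proposition 4.2 satisfies

$$P\big(\|S_n\|\ge C\,\mathcal EZ_n+Cn^r\big)\ge e^{-y}.$$

The right-hand side does not depend on $n$, although $n^r/\sqrt n\to\infty$. For independent summands and $C\ge1$, the same probability tends to zero.

**5. Some Applications.** Unequal bounds arise naturally in weighted sums. Consider fixed design regression with $B$-valued responses, where $B$ is as in Theorem 3.1 and the errors $\xi_i$ are centered, bounded by 1 and geometrically mixing. The random part of a linear estimate is $\sum w_i\xi_i$. By Corollary 3.2(c), for $y\ge1$ its norm is at most $C[y\log(2y)\sum w_i^2]^{1/2}$ with probability at least $1-e^{-y}$, whatever the deterministic weights.

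The second application is to the minimum distance method of Wolfowitz (1957), which Roussas (1996) used under negative association. Let $Y_1,Y_2,\dots$ be $\alpha$-mixing observations with common law $Q_0$ and empirical measure $\mu_n$. Let $\Phi$ be a measurable map from the sample space into the unit ball of $B$, and set

$$\Delta(Q,Q')=\Big\|\int\Phi\,dQ-\int\Phi\,dQ'\Big\|.$$

Examples are the distances between distribution functions in $L^q$ of a probability measure, $2\le q<\infty$, and the kernel distances studied under dependence by Chérief-Abdellatif and Alquier (2022).

Given a family $\mathcal P$ of laws, let $\hat Q_n\in\mathcal P$ be a measurable choice which minimizes $\Delta(Q,\mu_n)$ to within $1/n$. Its excess error is

$$W_n=\Delta(\hat Q_n,Q_0)-\inf_{Q\in\mathcal P}\Delta(Q,Q_0).$$

No entropy condition is placed on $\mathcal P$, and $Q_0$ need not belong to it.

**Theorem 5.1.** *Let $B$ be 2-smooth and uniformly curved of power type, and let $\alpha^*<\infty$. Then, with $C$ depending only on $B$,*

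$$\limsup_{n\to\infty}\,(n/\log\log n)^{1/2}\,W_n\le C\sqrt A\quad\text{almost surely.}\tag{5.1}$$

*If the mixing is geometric, then for all $n\ge1$ and $y\ge1$, with $C$ depending only on $B$ and $\alpha(\cdot)$,*

$$P\Big(W_n>C\sqrt{y/n}+Cy\log(2y)/n\Big)\le e^{-y}.\tag{5.2}$$

**Proof.** Set $X_i=\Phi(Y_i)-\mathcal E\Phi(Y_i)$ and $c_i=M=2$. The triangle inequality gives $W_n\le(2\|S_n\|+1)/n$, so (5.2) follows from Corollary 3.2(c).

For (5.1), apply (3.6) with $n=2^j$, $y=2\log j$ and $\nu_d=\lceil\sqrt{n/d}\,\rceil$, for large $j$. Then $\sum_{d\le y}d\nu_d\le7\sqrt{ny}$. Put $k_l=\lceil2^{l/2}\rceil$ and $\varepsilon_l=8k_l\alpha(k_l)$. Since $\alpha(\cdot)$ is nonincreasing and summable, $\sum_l\varepsilon_l<\infty$. For $d=2^i\le y$ and large $j$, we have $8h(\nu_d)/d\le\varepsilon_{j-i}\le1/2$. Hence

$$P\big(Z_{2^j}>C\sqrt{A\,2^j\log j}\,\big)\le e\Big[j^{-2}+\sum_{i:\,2^i\le y}2^{1-2^i}\varepsilon_{j-i}\Big].$$

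The right-hand side is summable in $j$. Since $Z_n$ increases with $n$, the Borel–Cantelli lemma gives (5.1). ∎

In Hilbert space, the almost sure rate in (5.1) is already a consequence of Merlevède (2008).
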